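# A short proof of the generalized convexity–monotonicity equivalences for locally Lipschitz functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be locally Lipschitz on an open convex subset of a real normed space. We give a short, self-contained proof of the equivalences stated by Fan, Liu and Gao between (strict, strong) convexity, strict and sharp pseudo convexity, and quasi convexity of $f$ and the corresponding monotonicity properties of its Clarke subdifferential, with the same constants. All of them follow from the Hahn–Banach theorem and two elementary comparisons between slopes of chords and Clarke derivatives. No subdifferential calculus, variational principle or integration is used.

*Keywords:* Generalized convexity; Generalized monotonicity; Clarke subdifferential; Mean value inequality

## 1. Introduction

Convexity properties of a function enter the theory of variational inequalities as monotonicity properties of its derivative. For differentiable functions this correspondence is well understood [1–3], and Komlósi [4] studied it for generalized directional derivatives. Fan, Liu and Gao [5] considered a locally Lipschitz function $f$ on an open convex subset of a Banach space, together with its Clarke subdifferential $\partial^c f$. Their main result consists of five equivalences.

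| $f$ is | if and only if $\partial^c f$ is | Theorem in [5] | Theorem here |
|---|---|---|---|
| convex | monotone | 3.2 | 3.1 |
| strongly convex with $\alpha$ | strongly monotone with $2\alpha$ | 3.4 | 3.1 |
| strictly pseudo convex | strictly pseudo monotone | 4.1 | 4.1 |
| sharply pseudo convex with $\beta$ | strongly pseudo monotone with $\beta$ | 4.2 | 4.2 |
| quasi convex | quasi monotone | 5.2 | 5.1 |

The proofs in [5] use Lebourg's mean value theorem, the agreement of the Clarke and convex subdifferentials for convex functions [6], Diewert's criterion for quasi convexity [7], and two intermediate first-order characterizations. Three of these proofs have gaps, and the definition of sharp pseudo convexity has a sign misprint, which we correct (Remarks 3.1, 4.1, 4.2 and 5.1). The convex, pseudo convex and quasi convex cases have also been treated for wider classes of functions [8–11], through approximate mean value theorems that rest on a variational principle and a sum rule. For strong convexity in $\mathbb R^n$ see [12], and for recent work on strong quasi convexity see [13,14].

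We prove all five equivalences by comparing two numbers: the slope $s(x,y)$ of a chord and the Clarke derivative $d(x,y)$ at $x$ toward $y$, both per unit length. One lemma bounds a slope by a derivative, and it reduces each "if" part to a single chain of inequalities. A second lemma expresses a derivative as a limit of slopes, and it serves the "only if" parts. No intermediate characterization is needed, convexity and strong convexity have the same proof, and completeness of the space is not used. We also obtain the converse of [5, Theorem 3.3] and replace the constant $\beta/4$ in [5, Theorem 4.3] by the optimal $\beta/2$.

Both lemmas build on known ideas. Lemma 2.2 is Diewert's mean value inequality [7] (see also [15, Section 1]) with a standard quadratic correction. Lemma 2.3 isolates the device of aiming a Clarke difference quotient at a chosen endpoint. This is done with a fixed endpoint in [15, Theorem 2.1], and with moving endpoints in [10] and by Daniilidis and Hadjisavvas [16]. The use of two mean value points in Sections 3 and 5 is classical and also occurs in [5]. In particular, our proof of the quasi convex case is a pared-down form of these earlier arguments. Our contribution is the reduction of the whole list to the two lemmas, together with the argument for the "only if" part of Theorem 4.2.

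Section 2 contains the lemmas. Sections 3, 4 and 5 treat convexity, pseudo convexity and quasi convexity, and each can be read directly after Section 2.

## 2. Preliminaries

Throughout, $X$ is a real normed space with dual $X^*$, the set $K\subset X$ is non-empty, open and convex, and $f:K\to\mathbb R$ is locally Lipschitz. Segments are written $[x,y]$, $[x,y)$, $(x,y]$ and $(x,y)$, a round bracket excluding the endpoint. The letter $T$ denotes a set-valued mapping from $K$ to $X^*$.

**Definition 2.1** [6]. For $x\in K$ and $v\in X$, the Clarke derivative and the Clarke subdifferential are

$$f^0(x;v)=\limsup_{x'\to x,\ t\downarrow0}\frac{f(x'+tv)-f(x')}{t},$$

$$\partial^cf(x)=\{\xi\in X^*:\ \langle\xi,w\rangle\le f^0(x;w)\text{ for all }w\in X\}.$$

**Definition 2.2.** For distinct $x,y\in K$, put

$$s(x,y)=\frac{f(y)-f(x)}{\|y-x\|},\qquad d(x,y)=f^0\Big(x;\frac{y-x}{\|y-x\|}\Big).$$

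We use two immediate facts without comment: $s(y,x)=-s(x,y)$, and $d(x,y)$ does not change when $y$ moves along a ray from $x$.

The first lemma is standard [6]. It lets us rewrite conditions on $\partial^cf$ in terms of $d$.

**Lemma 2.1.** *For distinct $x,y\in K$,*

$$\|y-x\|\,d(x,y)=\max\{\langle\xi,y-x\rangle:\ \xi\in\partial^cf(x)\}.$$

**Proof.** The function $p=f^0(x;\cdot)$ is positively homogeneous, and $|p|\le L\|\cdot\|$, where $L$ is a Lipschitz constant of $f$ near $x$. Splitting the increment $f(x'+tv+tw)-f(x')$ at $x'+tv$ shows that $p$ is subadditive. By the Hahn–Banach theorem, some linear functional $\xi\le p$ agrees with $p$ at $y-x$. It is bounded, so it lies in $\partial^cf(x)$ and attains the maximum. □

**Lemma 2.2.** *For distinct $x,z\in K$ and $\alpha\ge0$, there is $u\in[x,z)$ such that*

$$s(x,z)+\alpha\|z-x\|\le d(u,z)+2\alpha\|z-u\|.$$

*In particular, $s(x,z)\le d(u,z)$ for some $u\in[x,z)$.*

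**Proof.** Let $m=s(x,z)+\alpha\|z-x\|$. The continuous function

$$g(w)=f(w)+m\|z-w\|-\alpha\|z-w\|^2$$

satisfies $g(x)=g(z)$, so it attains its minimum over $[x,z]$ at some $u\ne z$. With $e=(z-u)/\|z-u\|$ and small $t>0$,

$$0\le\frac{g(u+te)-g(u)}{t}=\frac{f(u+te)-f(u)}{t}-m+2\alpha\|z-u\|-\alpha t.$$

As $t\downarrow0$, the upper limit of the last quotient is at most $f^0(u;e)=d(u,z)$. □

**Lemma 2.3.** *For distinct $x,y\in K$, there is a sequence $x_n\to x$ in $K$ with the following property. For every sequence $y_n\to y$ in $K$, there are points $z_n\in(x_n,y_n)$, defined for large $n$, such that*

$$z_n\to x\quad\text{and}\quad s(x_n,z_n)\to d(x,y).$$

**Proof.** Choose $x_n\to x$ and $t_n\downarrow0$ realizing the upper limit that defines $f^0(x;y-x)$. Given $y_n\to y$, put $z_n=x_n+t_n(y_n-x_n)$. Then $z_n\to x$, and $z_n$ differs from $x_n+t_n(y-x)$ by $o(t_n)$. Since $f$ is Lipschitz near $x$,

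$$\frac{f(z_n)-f(x_n)}{t_n}\to f^0(x;y-x).$$

Divide by $\|y_n-x_n\|$, which tends to $\|y-x\|$. □

## 3. Convexity and monotonicity

We treat convexity and strong convexity together by allowing the constant to vanish.

**Definition 3.1.** The function $f$ is *convex with constant* $\alpha\ge0$ if, for $x,y\in K$ and $t\in[0,1]$,

$$f\big(x+t(y-x)\big)\le(1-t)f(x)+tf(y)-\alpha t(1-t)\|x-y\|^2.$$

This is convexity when $\alpha=0$ and *strong convexity* when $\alpha>0$. *Strict convexity* requires strict inequality, with $\alpha=0$, whenever $x\neq y$ and $0<t<1$.

**Definition 3.2.** The mapping $T$ is *monotone with constant* $\beta\ge0$ if, for $x,y\in K$, $\xi\in T(x)$ and $\eta\in T(y)$,

$$\langle\xi-\eta,x-y\rangle\ge\beta\|x-y\|^2.$$

This is monotonicity when $\beta=0$ and *strong monotonicity* when $\beta>0$. *Strict monotonicity* requires strict inequality, with $\beta=0$, whenever $x\ne y$.

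Let $x\ne y$ and $z=x+t(y-x)\in(x,y)$. Dividing the inequality of Definition 3.1 by $t\|x-y\|$ or by $t(1-t)\|x-y\|$ gives its two equivalent forms

$$s(x,z)\le s(x,y)-\alpha\|z-y\|,\tag{3.1}$$

$$s(x,z)+s(y,z)+\alpha\|x-y\|\le0.\tag{3.2}$$

By Lemma 2.1, $\partial^cf$ is monotone with constant $2\alpha$ exactly when

$$d(x,y)+d(y,x)+2\alpha\|x-y\|\le0\quad\text{for all distinct }x,y\in K.\tag{3.3}$$

The strict notions correspond to strict inequalities with $\alpha=0$.

**Theorem 3.1.** *Let $\alpha\ge0$. A locally Lipschitz function $f$ on $K$ is convex with constant $\alpha$ if and only if $\partial^cf$ is monotone with constant $2\alpha$.*

**Proof.** Suppose that $f$ is convex with constant $\alpha$, and let $x\neq y$. Apply Lemma 2.3 with $y_n=y$. By (3.1), $s(x_n,z_n)\le s(x_n,y)-\alpha\|z_n-y\|$, and in the limit

$$d(x,y)\le s(x,y)-\alpha\|x-y\|.\tag{3.4}$$

Adding the same inequality with $x$ and $y$ exchanged gives (3.3).

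Conversely, assume (3.3) and let $z\in(x,y)$. Lemma 2.2, applied to $x,z$ and to $y,z$, gives points $u\in[x,z)$ and $v\in[y,z)$. Since $z$ lies between $u$ and $v$, the two inequalities add up to

$$s(x,z)+s(y,z)+\alpha\|x-y\|\le d(u,v)+d(v,u)+2\alpha\|u-v\|\le0.\tag{3.5}$$

This is (3.2). □

**Theorem 3.2.** *A locally Lipschitz function $f$ on $K$ is strictly convex if and only if $\partial^cf$ is strictly monotone.*

**Proof.** Take $\alpha=0$. If $f$ is strictly convex and $z\in(x,y)$, then (3.4) and the strict form of (3.1) give $d(x,y)=d(x,z)\le s(x,z)<s(x,y)$. Exchanging $x$ and $y$ and adding yields $d(x,y)+d(y,x)<0$. Conversely, strict monotonicity makes the last inequality in (3.5) strict. □

**Remark 3.1.** The proof of the "if" part of [5, Theorem 3.4] reaches $\alpha>t_0\beta$ for arbitrary $\alpha>0$ and treats this as a contradiction. The mean value parameter $t_0$ depends on $\alpha$, however, so no contradiction follows. The quadratic term in Lemma 2.2 makes the position of the mean value point irrelevant.

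## 4. Pseudo convexity and pseudo monotonicity

The notions of this section share one premise and differ only in their conclusions.

**Definition 4.1.** Let $\alpha,\beta>0$. The function $f$ has the property named below if the accompanying condition holds whenever $x,y\in K$ are distinct and $\langle\eta,x-y\rangle\ge0$ for some $\eta\in\partial^cf(y)$.

(i) *Strictly pseudo convex:* $f(x)>f(y)$.

(ii) *Strongly pseudo convex with $\alpha$:* $f(x)\ge f(y)+\alpha\|x-y\|^2$.

(iii) *Sharply pseudo convex with $\beta$:* $f(x)\ge f\big(x+t(y-x)\big)+\beta t(1-t)\|x-y\|^2$ for all $t\in[0,1]$.

**Definition 4.2.** Let $\beta>0$. The mapping $T$ has the property named below if the accompanying condition holds whenever $x,y\in K$ are distinct and $\langle\eta,x-y\rangle\ge0$ for some $\eta\in T(y)$.

(i) *Strictly pseudo monotone:* $\langle\xi,x-y\rangle>0$ for all $\xi\in T(x)$.

(ii) *Strongly pseudo monotone with $\beta$:* $\langle\xi,x-y\rangle\ge\beta\|x-y\|^2$ for all $\xi\in T(x)$.

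**Remark 4.1.** In [5, Definition 4.1(iv)] the point $x+t(y-x)$ is printed as $x+t(x-y)$. We follow the form used in the proofs of [5]. With the printed sign, Theorem 4.2 would already fail for $f(x)=x^2$ on $\mathbb R$.

By Lemma 2.1, the common premise for $f$ and $T=\partial^cf$ is $d(y,x)\ge0$. The conclusions read as follows.

| Property | $d(y,x)\ge0$ implies |
|---|---|
| $f$ strictly pseudo convex | $s(x,y)<0$ |
| $f$ strongly pseudo convex with $\alpha$ | $s(x,y)\le-\alpha\Vert x-y\Vert$ |
| $f$ sharply pseudo convex with $\beta$ | $s(x,z)\le-\beta\Vert z-y\Vert$ for all $z\in(x,y]$ |
| $\partial^cf$ strictly pseudo monotone | $d(x,y)<0$ |
| $\partial^cf$ strongly pseudo monotone with $\beta$ | $d(x,y)\le-\beta\Vert x-y\Vert$ |

The premise persists when $x$ is replaced by any $u\in[x,y)$, because $d(y,u)=d(y,x)$.

**Theorem 4.1.** *A locally Lipschitz function $f$ on $K$ is strictly pseudo convex if and only if $\partial^cf$ is strictly pseudo monotone.*

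**Proof.** Let $d(y,x)\ge0$. If $f$ is strictly pseudo convex, then $d(x,y)<0$, since otherwise both $s(x,y)$ and $s(y,x)$ would be negative. Conversely, if $\partial^cf$ is strictly pseudo monotone, Lemma 2.2 gives $u\in[x,y)$ with $s(x,y)\le d(u,y)<0$. □

**Theorem 4.2.** *Let $\beta>0$. A locally Lipschitz function $f$ on $K$ is sharply pseudo convex with $\beta$ if and only if $\partial^cf$ is strongly pseudo monotone with $\beta$.*

**Proof.** Let $d(y,x)\ge0$, and suppose that $f$ is sharply pseudo convex with $\beta$. We first move $y$ to a point where the premise is strict, so that it survives a perturbation of $x$.

Take $w\in(x,y)$ and $p\in(w,y)$. Sharp pseudo convexity for the pair $w,y$ gives $s(w,p)\le-\beta\|p-y\|<0$. By Lemma 2.2 there is $u\in[p,w)$ with

$$d(u,x)=d(u,w)\ge s(p,w)>0.$$

By Lemma 2.1, $\langle\eta,x-u\rangle>0$ for some $\eta\in\partial^cf(u)$.

Apply Lemma 2.3 to the pair $x,u$, with the second sequence constantly equal to $u$. For large $n$ we have $\langle\eta,x_n-u\rangle>0$, and therefore $s(x_n,z_n)\le-\beta\|z_n-u\|$. In the limit,

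$$d(x,y)=d(x,u)\le-\beta\|x-u\|\le-\beta\|x-w\|.$$

Letting $w\to y$ gives $d(x,y)\le-\beta\|x-y\|$.

Conversely, suppose that $\partial^cf$ is strongly pseudo monotone with $\beta$. If $d(y,x)\ge0$ and $z\in(x,y]$, Lemma 2.2 gives $u\in[x,z)$ with

$$s(x,z)\le d(u,z)=d(u,y)\le-\beta\|u-y\|\le-\beta\|z-y\|.\qquad\square$$

**Theorem 4.3.** *If $f$ is locally Lipschitz on $K$ and $\partial^cf$ is strongly pseudo monotone with $\beta>0$, then $f$ is strongly pseudo convex with $\beta/2$. No larger constant works for all such $f$.*

**Proof.** If $d(y,x)\ge0$, Lemma 2.2 with $\alpha=\beta/2$ gives $u\in[x,y)$ with

$$s(x,y)+\tfrac\beta2\|x-y\|\le d(u,y)+\beta\|u-y\|\le0.$$

For optimality, take $f(x)=\beta x^2/2$ on $\mathbb R$ and $y=0$. □

**Remark 4.2.** The proof of the "only if" part of [5, Theorem 4.2] bounds $f^0(x;y-x)$ by the upper Dini derivative at $x$. This bound can fail even for sharply pseudo convex functions. Let $f(x)=\min\{2x^2,x^2+1\}$ on $\mathbb R$. Every subgradient at $x$ has the form $cx$ with $2\le c\le4$. Hence $\partial^cf$ is strongly pseudo monotone with $2$, and $f$ is sharply pseudo convex. Yet $f^0(1;-1)=-2$, while the one-sided derivative at $1$ in the direction $-1$ is $-4$.

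## 5. Quasi convexity and quasi monotonicity

The last equivalence has the form of (3.2) and (3.3) with $\alpha=0$ and a minimum in place of the sum.

**Definition 5.1.** The function $f$ is *quasi convex* if $f(z)\le\max\{f(x),f(y)\}$ for all $x,y\in K$ and $z\in[x,y]$.

**Definition 5.2.** The mapping $T$ is *quasi monotone* if $\langle\eta,x-y\rangle>0$ implies $\langle\xi,x-y\rangle\ge0$, for all $x,y\in K$, $\xi\in T(x)$ and $\eta\in T(y)$.

Thus $f$ is quasi convex exactly when $\min\{s(x,z),s(y,z)\}\le0$ for all distinct $x,y\in K$ and $z\in(x,y)$. By Lemma 2.1, $\partial^cf$ is quasi monotone exactly when $\min\{d(x,y),d(y,x)\}\le0$ for all distinct $x,y\in K$.

**Theorem 5.1.** *A locally Lipschitz function $f$ on $K$ is quasi convex if and only if $\partial^cf$ is quasi monotone.*

**Proof.** Suppose that $f$ is quasi convex, and let $x\ne y$. Lemma 2.3 provides a sequence $x_n\to x$ for the pair $x,y$ and a sequence $y_n\to y$ for the pair $y,x$. By symmetry, we may assume that $f(y_n)\le f(x_n)$ for infinitely many $n$. For these $n$, the points $z_n\in(x_n,y_n)$ of the lemma satisfy $f(z_n)\le f(x_n)$. Hence $d(x,y)=\lim s(x_n,z_n)\le0$.

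Conversely, suppose that $\partial^cf$ is quasi monotone, and let $z\in(x,y)$. Lemma 2.2 gives $u\in[x,z)$ and $v\in[y,z)$ with

$$\min\{s(x,z),s(y,z)\}\le\min\{d(u,z),d(v,z)\}=\min\{d(u,v),d(v,u)\}\le0.\qquad\square$$

**Remark 5.1.** In [5] the "only if" part is deduced from Proposition 5.1 of that paper. It asserts, for quasi convex $f$, that $f(x)\le f(y)$ implies $\langle\eta,x-y\rangle\le0$ for all $\eta\in\partial^cf(y)$. This is false for $f(x)=\min\{x,0\}$ on $\mathbb R$, where $f(1)=f(0)$ and $1\in\partial^cf(0)=[0,1]$. The proof above compares the values of $f$ only after both endpoints have moved, so the case $f(x)=f(y)$ needs no separate treatment.
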